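# Exact Asymptotic Condition Numbers of MILU and Sectored MILU on Symmetric Convex Domains

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hwang, Park, Lee, Hahn, and Kang bound the condition number of a Modified Incomplete LU (MILU) preconditioned system by the maximum of their *Localized Estimator of Condition Number (LECN)*. We determine how far this bound can be improved for constant-coefficient Dirichlet problems on uniform grids, as the grid size tends to zero. For the lexicographic order, the maximal LECN divided by the condition number tends to a universal constant $\Lambda_D\in(5.30,5.34)$. This holds on every bounded convex domain in dimension $d\ge2$, and for every fixed symmetric M-matrix stencil that contains the nearest neighbors. For Sectored MILU (SMILU), we treat the standard stencil on convex domains that are symmetric about the planes separating the sectors. There the ratio tends to $\Lambda_N\in(3.11,3.15)$ if $d=2$, and to $1$ if $d\ge3$. Thus, although SMILU halves the LECN on these domains, it asymptotically lowers the condition number by only about 15% in two dimensions. In three dimensions it *raises* the condition number by a factor between $2.65$ and $2.67$.

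**Key words.** Preconditioner, MILU, Ordering, Condition Number, Poisson Equation

**MSC codes.** 65F08, 65F35, 65N22

## 1. Introduction

The standard convergence estimate for the preconditioned conjugate gradient method depends on the condition number $\kappa=\kappa(M^{-1}A)$, where $A$ is the coefficient matrix and $M$ is the preconditioner. An incomplete factorization depends on the order of the unknowns. When two orders give the same growth rate of $\kappa$, comparing them requires the leading constants, and upper bounds alone cannot supply these.

For the Poisson equation with grid size $h$, modified incomplete factorizations reduce $\kappa$ from $\mathcal O(h^{-2})$ to $\mathcal O(h^{-1})$. This was first proved with a perturbed diagonal [5, 7]. Bounds for unperturbed MILU are given in [1, 2], and for irregular domains in [10, 11]. Chan and Elman [3] computed the spectrum of a perturbed periodic model with constant pivots. Its extremal modes have wavelength of order $\sqrt h$ and oscillate across the sweep direction, an observation that we use below. In the unperturbed Dirichlet problem, the variation of the pivots and the boundary both affect the leading term. We know of no earlier determination of $\lim h\kappa$ for this problem, even on the square.

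The closest work is that of Hwang, Park, Lee, Hahn, and Kang [9]. They attach an estimator $\tau_x$, the LECN, to each vertex and prove $\kappa\le\max_x\tau_x$. On a domain of side length $\ell_{\max}$ they obtain [9, Corollaries 3.1 and 3.2]
$$
\kappa_{\rm lex}\le 1+d+\frac{d\ell_{\max}}{h},\qquad \kappa_{\rm sec}\le 1+d+\frac{d\ell_{\max}}{2h}. \tag{1.1}
$$
The first bound is for the lexicographic order. The second is for SMILU [10], which sweeps from all corners toward the center, like the van der Vorst orderings examined in [4]. The authors of [9] propose the smaller LECN as an explanation of experiments favoring SMILU, and they leave the tightness of the LECN bound open.

We settle this question in three cases.

1. For the lexicographic order, the leading term in (1.1) can be divided by $\Lambda_D\approx5.3$ on every domain. On convex domains, $\Lambda_D$ is exactly the asymptotic loss of the LECN bound, also for the wide stencils of [9].
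2. For SMILU on two-dimensional convex domains symmetric in the axes, the loss is $\Lambda_N\approx3.1$.
3. For SMILU on such domains in dimension $d\ge3$, there is asymptotically no loss. The cause is a family of waves attached to the planes between the sectors.

In the third case, the LECN therefore ranks the two orders the wrong way round. The limits on the unit square and cube, with the standard stencil, are as follows.

| | MILU, 2D | SMILU, 2D | MILU, 3D | SMILU, 3D |
|---|---|---|---|---|
| $\lim h\max_x\tau_x$ | $2$ | $1$ | $3$ | $3/2$ |
| $\lim h\kappa$ | $2/\Lambda_D\approx0.38$ | $1/\Lambda_N\approx0.32$ | $3/\Lambda_D\approx0.56$ | $3/2$ |

The comparison is asymptotic. We do not determine the grid size at which the reversal begins, so it does not contradict experiments on fixed grids.

Section 2 expresses the MILU energy through the LECN and defines the two constants. Sections 3 and 4 treat the lexicographic and sectored orders. Technical proofs are collected in Appendix A.

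## 2. The LECN and the MILU Energy

### 2.1. Problem Setting

Let $\Omega\subset\mathbb R^d$, $d\ge2$, be bounded and open, and let $\mathcal V=\{x\in\mathbb Z^d:hx\in\Omega\}$. A *stencil* is a finite set $\mathcal K\subset\mathbb Z^d$ of lexicographically positive vectors, containing the unit vectors $\mathbf e_1,\dots,\mathbf e_d$, with weights $c_k>0$. Vectors on $\mathcal V$ may be complex and are extended by zero. The matrix $A$ is defined by
$$
\langle Av,v\rangle=\sum_{x\in\mathbb Z^d}\sum_{k\in\mathcal K}c_k|v(x)-v(x+k)|^2+\sum_{x\in\mathcal V}g_x|v(x)|^2 .
$$
Here $g_x\ge0$, and $g_x=0$ at *interior* vertices, meaning those whose neighbors $x\pm k$ all lie in $\mathcal V$. We write $c_{xy}=c_k$ when $y=x\pm k$.

The *standard stencil* consists of the unit vectors with weight one. After scaling by $h^2$, it covers the scheme of Gibou et al. [6] used in [9], whose boundary correction is the term $g_x$. The schemes IFD$(1,1)$, IFD$(2,2)$, and HIFD$(2,2)$ of [9], with prescribed exterior values, are also of the above form.

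**Definition 2.1 (Orders).** We specify an order by the set $s(x)\subset\mathbb Z^d$ of successors of each lattice point. Its remaining neighbors form the set $p(x)$ of precursors.

- In the **lexicographic order**, $s(x)=x+\mathcal K$.
- In the **sectored order**, used only with the standard stencil, $s(x)=\{x-\operatorname{sgn}(x_i)\mathbf e_i:x_i\ne0\}$.

The sectored order directs every edge toward the origin. It results from splitting each axis into $x_i<0$ and $x_i\ge0$, taking the $2^d$ sectors in lexicographic order, and sweeping each from its outer corner.

Put $\sigma=\sum_kc_k$, $\bar c_k=c_k/\sigma$, and $\beta=\sum_k\bar c_kk\neq0$. For convex $\Omega$, define
$$
\ell(z)=\sup\{t:z-t\beta\in\Omega\},\qquad \ell_\beta=\sup_{z\in\Omega}\ell(z).
$$
Thus $\ell_\beta$ measures the longest chord in the sweep direction $\beta$. A hyperplane supporting $\Omega-\Omega$ at $\ell_\beta\beta$ gives a linear functional $\nu_*$ such that $\nu_*(\beta)=1$ and the interval $\nu_*(\Omega)$ has length $\ell_\beta$.

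We call $\Omega$ **symmetric** if it is invariant under each reflection $z_i\mapsto-z_i$. For a symmetric convex domain, put
$$
\rho=\sup\{t:(t,\dots,t)\in\Omega\}.
$$
Then $(-\rho,\rho)^d\subset\Omega$, and $\ell_\beta=2d\rho$ for the standard stencil.

The positive constants $c$ and $C$ are independent of $h$. In asymptotic statements, $h$ is sufficiently small.

### 2.2. MILU and Its Energy

The MILU preconditioner is $M=(L+E)E^{-1}(L+E)^\top$. Here $L$ is the strictly lower triangular part of $A$ in the chosen order, and the diagonal matrix $E$ is fixed by $M\mathbf 1=A\mathbf 1$. Put
$$
\sigma_x=\sum_{y\in s(x)}c_{xy},\qquad \sigma'_x=\sum_{y\in s(x)\cap\mathcal V}c_{xy}.
$$
The LECN is $\tau_x=E_{xx}/(E_{xx}-\sigma'_x)$. We set $\tau_x=1$ outside $\mathcal V$ and write $q_x=1/\tau_x$. In this notation, the recursion of [9, Section 2.3] reads
$$
\tau_x=1+\frac{\sigma'_x}{g_x+\sigma_x-\sigma'_x+\sum_{y\in p(x)}c_{xy}q_y},\qquad x\in\mathcal V. \tag{2.1}
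$$
In particular, $0<q_x\le1$ and all pivots are positive.

For $x\in\mathbb Z^d$, define
$$
Q_x=\sum_{y\in s(x)}c_{xy}|v(x)-v(y)|^2,\qquad
R_x=\frac1{\sigma_x}\Big|\sum_{y\in s(x)}c_{xy}\big(v(x)-v(y)\big)\Big|^2,
$$
with $R_x=0$ if $s(x)$ is empty. Then $R_x\le Q_x$. Set
$$
\mathcal A(v)=\sum_xQ_x,\qquad \mathcal M(v)=\sum_x\big[R_x+q_x(Q_x-R_x)\big].
$$

**Lemma 2.2.** We have $\lambda_{\min}(M^{-1}A)=1$ and
$$
\kappa\le\sup_{v\ne0}\frac{\mathcal A(v)}{\mathcal M(v)}.
$$
If $v$ vanishes at all non-interior vertices and their neighbors, then $\langle Av,v\rangle=\mathcal A(v)$ and $\langle Mv,v\rangle=\mathcal M(v)$.

*Proof.* As in [9], the matrix $A-M$ has zero row sums and the off-diagonal entries of $-LE^{-1}L^\top$. Since $\sigma'_x/E_{xx}=1-q_x$,
$$
\begin{aligned}
\langle(A-M)v,v\rangle&=\sum_{x\in\mathcal V}\ \sum_{\{y,y'\}\subset s(x)\cap\mathcal V}\frac{c_{xy}c_{xy'}}{E_{xx}}|v(y)-v(y')|^2\\
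&=\sum_{x\in\mathcal V}(1-q_x)\min_{w\in\mathbb C}\sum_{y\in s(x)\cap\mathcal V}c_{xy}|v(y)-w|^2 .
\end{aligned}
$$
This is nonnegative and vanishes for $v=\mathbf 1$, so $\lambda_{\min}=1$.

If the last sum is extended to all of $s(x)$, its minimum becomes $Q_x-R_x$. With $G=\sum g_x|v(x)|^2$, it follows that
$$
\langle Av,v\rangle=G+\mathcal A(v),\qquad \langle Mv,v\rangle\ge G+\mathcal M(v).
$$
The bound on $\kappa$ follows because $\mathcal M\le\mathcal A$. Under the support assumption, $G=0$ and extending the sums changes nothing. ∎

The LECN bound is recovered from $R_x+q_x(Q_x-R_x)\ge q_xQ_x$. Its tightness depends on whether the terms $R_x$ can be made negligible while the energy stays where $\tau_x$ is largest.

### 2.3. Growth of the LECN

We need two-sided estimates of $\tau_x$. They are proved in Appendix A.1.

**Lemma 2.3.**

(a) Let $\Omega$ be convex and the order lexicographic. For each linear functional $\nu$ with $\nu(\beta)=1$,
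$$
\tau_x\le\nu(x)-h^{-1}\inf_\Omega\nu+C \tag{2.2}
$$
at all vertices and their neighbors. For $hx$ in a fixed compact subset of $\Omega$,
$$
\tau_x\ge \ell(hx)/h-Ch^{-2/3}. \tag{2.3}
$$

(b) Let $\Omega$ be symmetric and convex, and the order sectored. For $x\in\mathcal V$,
$$
\tau_x\le d\big(\rho/h-\min_i|x_i|\big)+d+1. \tag{2.4}
$$
For $hx$ in a fixed compact subset of $(-\rho,\rho)^d$,
$$
\tau_x\ge d\big(\rho/h-|x|_\infty\big)-Ch^{-2/3}\quad\text{if no coordinate of $x$ is zero}, \tag{2.5}
$$
$$
q_x\le Ch^{1/2}\quad\text{if exactly one coordinate of $x$ is zero}. \tag{2.6}
$$

Taking $\nu=\nu_*$ shows that $h\max\tau_x\to\ell_\beta$ in case (a). In case (b), $h\max\tau_x\to d\rho$.

### 2.4. Two Constants

For a nonzero $a\in H^1(0,l)$ with $a(0)=0$, define, using $L^2$ norms,
$$
\mathcal J(a)=\frac{\|a'\|}{\|a\|}+\frac1{\|a\|^2}\int_0^l\frac{|a|^2}{t}\,dt
=\min_{\mu>0}\frac{\int_0^l\big(|a'|^2+\mu^2|a|^2+2\mu|a|^2/t\big)\,dt}{2\mu\|a\|^2}. \tag{2.7}
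$$

**Definition 2.4.** For $l=1$, let $\Lambda_N$ be the infimum of $\mathcal J$. Let $\Lambda_D$ be its infimum under the additional condition $a(1)=0$.

On $(0,l)$ the infima are $\Lambda_N/l$ and $\Lambda_D/l$. Since $|a(t)|^2\le t\|a'\|^2$, the functional is continuous in $H^1$. We may therefore restrict to smooth real functions that vanish near the constrained endpoints.

Wirtinger's inequality gives $\Lambda_D\ge\pi+1$, which already suffices for the reversal in three dimensions. Sharper bounds are proved in Appendix A.2.

**Lemma 2.5.** $5.30<\Lambda_D<5.34$ and $3.11<\Lambda_N<3.15$.

We also record how $\mathcal J$ is applied to sequences. If $\tilde a$ is the piecewise linear interpolant on $[0,n]$ of real numbers $a_0=0,a_1,\dots,a_n$, then
$$
\begin{gathered}
\|\tilde a'\|^2=\sum_{t=1}^n(a_t-a_{t-1})^2,\qquad
\|\tilde a\|^2=\sum_{t=1}^na_t^2-\frac{a_n^2}2-\frac{\|\tilde a'\|^2}6,\\
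\int_0^n\frac{\tilde a^2}{t}\,dt\le\sum_{t=1}^n\frac{a_t^2}{t}.
\end{gathered}\tag{2.8}
$$
The inequality holds because $\tilde a(t)^2/t$ is convex on each unit interval.

## 3. The Lexicographic Order

### 3.1. The Standard Stencil on Arbitrary Domains

The first result improves (1.1) for every grid size and needs no convexity.

**Theorem 3.1.** For the standard stencil and any $\Omega$ contained in an axis-parallel cube of side $\ell_{\max}$,
$$
\kappa_{\rm lex}\le 2+\frac{d\,\ell_{\max}}{\Lambda_D\,h}.
$$

*Proof.* After a translation, the level $t=x_1+\dots+x_d$ takes values in $\{1,\dots,m\}$ on $\mathcal V$, where $m\le d\ell_{\max}/h+1$. By (2.1), $\tau_x\le1+\max_{y\in p(x)}\tau_y$. Hence $q_x\ge1/(t+1)$ on level $t\ge0$, and we replace $q_x$ by this bound in $\mathcal M$.

On each level, take the Fourier transform $a_t=a_t(\theta)$ of $v$ in $x_1,\dots,x_{d-1}$. The mean of $v$ over $s(x)$ transforms into $\phi a_{t+1}$, where $\phi=(1+\sum_je^{i\theta_j})/d$. Put $r=|\phi|$. The sums of $R_x/d$ and $(Q_x-R_x)/d$ over level $t$ then correspond to $|a_t-\phi a_{t+1}|^2$ and $(1-r^2)|a_{t+1}|^2$.

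Fix $\theta$ and normalize $\sum|a_t|^2=1$. By Lemma 2.2, it suffices to bound
$$
\frac{N+1-r^2}{N+(1-r^2)V},\qquad N=\sum_t|a_t-\phi a_{t+1}|^2,\quad V=\sum_{t=1}^m\frac{|a_t|^2}t\le1 .
$$
Write $\sum|a_t||a_{t+1}|=\cos\vartheta$ with $0<\vartheta\le\pi/2$. The Cauchy–Schwarz inequality gives $2r\cos\vartheta+(1-r^2)\sin\vartheta\le1+r^2$. Therefore
$$
N\ge1+r^2-2r\cos\vartheta\ge(1-r^2)\sin\vartheta,
$$
and the quotient is at most $(1+\sin\vartheta)/(V+\sin\vartheta)$.

Interpolate $|a_t|$ on $[0,m+1]$. By (2.8), $\|\tilde a'\|=2\sin(\vartheta/2)$ and $\|\tilde a\|^2=(2+\cos\vartheta)/3\ge\cos^2(\vartheta/2)$. Thus
$$
\frac{\Lambda_D}{m+1}\le\mathcal J(\tilde a)\le\frac{\sin\vartheta+V}{\cos^2(\vartheta/2)} .
$$
Finally, $1+\sin\vartheta\le\cos^2(\vartheta/2)+\frac32\sin\vartheta$ on $(0,\pi/2]$. We obtain $\kappa_{\rm lex}\le(m+1)/\Lambda_D+3/2$, and the theorem follows because $\Lambda_D>4$. ∎

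### 3.2. General Stencils on Convex Domains

**Theorem 3.2.** For every stencil and every bounded convex domain $\Omega\subset\mathbb R^d$, $d\ge2$,
$$
\lim_{h\to0}h\,\kappa_{\rm lex}=\frac{\ell_\beta}{\Lambda_D},\qquad
\lim_{h\to0}\frac{\max_x\tau_x}{\kappa_{\rm lex}}=\Lambda_D .
$$

For the standard stencil on a cube, $\ell_\beta=d\ell_{\max}$, so the leading constant in Theorem 3.1 is optimal. For IFD$(1,1)$ on the unit square, $\beta=(3/5,2/5)$ and $h\kappa_{\rm lex}\to5/(3\Lambda_D)$.

For $\theta\in[-\pi,\pi]^d\setminus\{0\}$, put
$$
\psi(\theta)=\sum_k\bar c_k(1-e^{ik\cdot\theta}),\qquad F(\theta)=\frac{|\psi(\theta)|^2}{2\operatorname{Re}\psi(\theta)}.
$$
With the positive definite quadratic form $H(\theta)=\frac12\sum_k\bar c_k(k\cdot\theta)^2$, we have
$$
\psi(\theta)=-i\beta\cdot\theta+H(\theta)+\mathcal O(|\theta|^3). \tag{3.1}
$$
We write $\hat w(\theta)=\sum_xw(x)e^{-ix\cdot\theta}$ and normalize the measure on the torus to have mass one. The upper bound rests on the following lemma, proved in Appendix A.3.

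**Lemma 3.3.** Let $\mathcal K$ be any finite set with positive weights that contains a basis of $\mathbb Z^d$, and suppose $b=\beta_1>0$. As $m\to\infty$, uniformly over finitely supported $w$ that vanish outside $1\le x_1\le m$,
$$
\int F|\hat w|^2+\sum_x\min\Big(m^{-1/2},\frac b{x_1}\Big)|w(x)|^2\ \ge\ \big(\Lambda_D-o(1)\big)\frac bm\sum_x|w(x)|^2 .
$$

*Proof of Theorem 3.2.* By Lemma 2.3, it suffices to prove the first limit.

*Upper bound.* Take a primitive integer vector $n$ with $b=n\cdot\beta>0$. Put $\nu(x)=n\cdot x/b$, and let $l$ be the length of $\nu(\Omega)$. Such functionals approximate $\nu_*$, so $l$ can be made arbitrarily close to $\ell_\beta$.

Make a unimodular change of lattice coordinates in which $n\cdot x$ becomes the first coordinate. By (2.2), after a translation, every $x$ with $Q_x\neq0$ satisfies
$$
1\le x_1\le m=bl/h+\mathcal O(1),\qquad q_x\ge \underline q_x:=\min(m^{-1/2},b/x_1).
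$$
Let $w_k=v-v(\cdot+k)$. Then $Q_x=\sum_kc_k|w_k(x)|^2$. Since $\sum_kc_k|\hat w_k|^2=2\sigma\operatorname{Re}\psi\,|\hat v|^2$, we also have
$$
\sum_xR_x=\sigma\int|\psi|^2|\hat v|^2=\sum_kc_k\int F|\hat w_k|^2 .
$$
Applying Lemma 3.3 to each $w_k$ gives
$$
\mathcal M(v)\ge(1-m^{-1/2})\sum_x\big(R_x+\underline q_xQ_x\big)\ge\big(\Lambda_D-o(1)\big)\frac hl\,\mathcal A(v).
$$
By Lemma 2.2, $\limsup h\kappa_{\rm lex}\le l/\Lambda_D$. Now let $l\to\ell_\beta$.

*Lower bound.* Fix $\mu>0$ and a nonzero real $\Phi\in C_c^\infty(\Omega)$. Since $d\ge2$, there is $\xi\perp\beta$ with $H(\xi)=\mu$. For
$$
v(x)=e^{i\sqrt h\,\xi\cdot x}\,\Phi(hx),
$$
Taylor's formula gives
$$
R_x=\sigma h^2(\beta\cdot\nabla\Phi-\mu\Phi)^2+\mathcal O(h^{5/2}),\qquad
Q_x=2\sigma\mu h\,\Phi^2+\mathcal O(h^{3/2}),
$$
with the functions evaluated at $hx$. Use Lemma 2.2, the bound $\mathcal M\le\sum(R_x+q_xQ_x)$, and (2.3). Since $\ell$ is continuous in $\Omega$ and $\int\Phi\,\beta\cdot\nabla\Phi=0$, Riemann sums yield
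$$
\limsup_{h\to0}\frac1{h\kappa_{\rm lex}}\le
\frac{\int_\Omega\big[(\beta\cdot\nabla\Phi)^2+\mu^2\Phi^2+2\mu\Phi^2/\ell\big]}{2\mu\int_\Omega\Phi^2}. \tag{3.2}
$$

For $l<\ell_\beta$, choose $z_0$ such that $z_0+y+t\beta\in\Omega$ for $0\le t\le l$ and all small $y\perp\beta$. At these points $\ell\ge t$. Take $\Phi=\chi(y)a(t)$, where $\chi$ has small support and $a\in C_c^\infty(0,l)$. By (2.7), the right side of (3.2) is at most $\mathcal J(a)$ for a suitable $\mu$. Minimizing over $a$ and letting $l\to\ell_\beta$ completes the proof. ∎

## 4. The Sectored Order

In this section the stencil is standard and $\Omega$ is symmetric and convex. Examples are centered boxes, balls, and axis-aligned ellipsoids.

**Theorem 4.1.** Let $d\ge3$, and let $\Omega$ be symmetric and convex. For the sectored order and small $h$,
$$
\frac{d\rho}h-Ch^{-3/4}\le\kappa_{\rm sec}\le\max_x\tau_x\le\frac{d\rho}h+d+1 .
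$$
Moreover, if $Ch^{1/4}\le\varepsilon\le1$, then at least $c(\varepsilon h^{-3/8})^{d-1}$ eigenvalues of $M^{-1}A$, counted with multiplicity, are at least $(1-\varepsilon)d\rho/h$. The constants do not depend on $\varepsilon$.

On a cube, $\ell_{\max}=2\rho$. The leading term of the second bound in (1.1) is therefore optimal for $d\ge3$.

**Theorem 4.2.** Let $d=2$, and let $\Omega$ be symmetric and convex. For the sectored order,
$$
\lim_{h\to0}h\,\kappa_{\rm sec}=\frac{2\rho}{\Lambda_N},\qquad\lim_{h\to0}\frac{\max_x\tau_x}{\kappa_{\rm sec}}=\Lambda_N .
$$

Combining these theorems with Theorem 3.2, Lemma 2.5, and $\ell_\beta=2d\rho$ gives the comparison of the two orders.

**Corollary 4.3.** For the standard stencil on a symmetric convex domain, the ratio of the maximal LECN of SMILU to that of lexicographic MILU tends to $1/2$, whereas
$$
\lim_{h\to0}\frac{\kappa_{\rm sec}}{\kappa_{\rm lex}}=
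\begin{cases}
\Lambda_D/(2\Lambda_N)\in(0.84,\,0.86),&d=2,\\[2pt]
\Lambda_D/2\in(2.65,\,2.67),&d\ge3.
\end{cases}
$$

### 4.1. Surface Waves in Three and More Dimensions

When $d\ge3$, the separating plane $x_d=0$ contains the direction $\mathbf e_1-\mathbf e_2$. Where $x_1,\dots,x_{d-1}>0$, this direction is orthogonal to the sweep on both sides of the plane and within it. A wave in this direction can decay away from the plane at exactly the rate that makes $R_x$ vanish off the plane. We localize such a wave near the center, where the LECN is largest.

*Proof of Theorem 4.1.* The upper bounds follow from Lemma 2.2 and (2.4). For the lower bounds, set
$$
\xi=h^{3/8},\qquad W=h^{-5/8},\qquad D=\lceil h^{-7/8}\rceil,\qquad r=\frac1{3-2\cos\xi}=1-\xi^2+\mathcal O(\xi^4).
$$
Use the coordinates $j=|x_d|$ and $y=(x_1-j,\dots,x_{d-1}-j)$. Fix a smooth real $\chi$ supported in $[-1,1]^{d-1}$ and equal to one on $[-\frac12,\frac12]^{d-1}$. Let $Y\le\rho/(4h)$. Choose a center $y^0$ whose coordinates are positive integer multiples of $4W$, with $|y^0|_\infty\le Y$. Define
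$$
v(x)=e^{i\xi(y_1-y_2)}\,r^{j}\,\chi\Big(\frac{y-y^0}{W}\Big)\quad(j\le D),\qquad v(x)=0\quad(j>D).
$$

If $Q_x\ne0$, then $|y-y^0|_\infty\le W+1$ and $j\le D+1$. All such points satisfy $x_1,\dots,x_{d-1}>0$ and $|hx|_\infty\le\rho/2$. Hence the equalities of Lemma 2.2 apply, as do (2.5) and (2.6). Each layer $j$ contains $\mathcal O(W^{d-1})$ such points.

*The layers $1\le j\le D$.* The $d$ successors shift $y$ by $-\mathbf e_1,\dots,-\mathbf e_{d-1}$ and $(1,\dots,1)$. These shifts sum to zero. The factor $e^{i\xi(y_1-y_2)}r^j$ is multiplied, respectively, by
$$
e^{-i\xi},\quad e^{i\xi},\quad \underbrace{1,\dots,1}_{d-3},\quad r^{-1}.
$$
These multipliers are $1+\mathcal O(\xi)$, and their sum is exactly $d$. In the Taylor expansion of $\sum_{x'\in s(x)}(v(x')-v(x))$ with respect to the argument of $\chi$, the zeroth-order term therefore vanishes. The remaining terms are $\mathcal O\big(r^j(\xi/W+W^{-2})\big)$. Since $W^{-1}=o(\xi)$,
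$$
R_x\le Cr^{2j}\xi^2W^{-2},\qquad Q_x\le Cr^{2j}\xi^2 .
$$
Where $\chi=1$, the edge in direction $\mathbf e_1$ alone gives $Q_x\ge cr^{2j}\xi^2$. Also, $\xi^2\sum_{j=1}^Dr^{2j}\to1/2$. It follows that
$$
\mathcal A(v)\ge cW^{d-1},\qquad \sum_{1\le j\le D}R_x\le CW^{d-1}h^{5/4}. \tag{4.1}
$$

By (2.5), in these layers
$$
q_x\le\frac h{d\rho}\Big(1+C\big(hY+hj+h^{1/3}\big)\Big).
$$
Since $\sum_jhj\,\xi^2r^{2j}\le Ch\xi^{-2}=Ch^{1/4}$, we obtain
$$
\sum_{1\le j\le D}q_xQ_x\le\frac h{d\rho}\Big(1+C\big(hY+h^{1/4}\big)\Big)\mathcal A(v). \tag{4.2}
$$

*The plane $j=0$.* There are $d-1$ successors, and their multipliers sum to $d-1+\mathcal O(\xi^2)$. Hence $R_x\le C(\xi^4+W^{-2})\le Ch^{5/4}$. By (2.6),
$$
q_xQ_x\le Ch^{1/2}\xi^2=Ch^{5/4}.
$$

*The layer $j=D+1$.* Here $R_x\le Q_x\le Cr^{2D}\le C\exp(-ch^{-1/8})$.

Adding these contributions to (4.1) and (4.2) gives
$$
\langle Mv,v\rangle\le\frac h{d\rho}\Big(1+C\big(hY+h^{1/4}\big)\Big)\langle Av,v\rangle. \tag{4.3}
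$$
For distinct centers, the sets $\{x:Q_x\ne0\}$ are disjoint. Both forms are therefore additive over the corresponding vectors, and (4.3) holds on their span. This span has dimension $\lfloor Y/(4W)\rfloor^{d-1}$.

Choose $Y=c\varepsilon/h$ with $c$ small. For $\varepsilon\ge Ch^{1/4}$ with $C$ large, the bracket in (4.3) is at most $1+\varepsilon$. The min–max principle gives the eigenvalue count. Taking $\varepsilon=Ch^{1/4}$ and recalling $\lambda_{\min}=1$ gives the lower bound on $\kappa_{\rm sec}$. ∎

**Remark 4.4.** This lower bound does not depend on the sequence in which the sectors are numbered. The proof uses only two adjacent sectors, away from the other separating planes. Exchanging their order moves the plane $x_d=0$ to $x_d=-1$, which does not affect the estimates.

### 4.2. A Free Endpoint in Two Dimensions

A separating line contains no direction orthogonal to the sweep, so the construction above is unavailable for $d=2$. The line instead acts as a free endpoint in (2.7).

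*Proof of Theorem 4.2.* By Lemma 2.3, it again suffices to prove the first limit.

*Lower bound.* Fix $0<\delta<\rho$ and put $l=2(\rho-\delta)$. Let $\chi\in C_c^\infty(0,\delta)$ be real with $\|\chi\|=1$. Let $a\neq0$ be real and smooth on $[0,l]$, vanishing near $0$ and extended by zero to the left. With $j=|x_2|$, $y=x_1-j$, and $t=l-2hj$, put
$$
v(x)=e^{i\sqrt{2\mu h}\,y}\,\chi(hy)\,a(t),\qquad\mu>0.
$$
For $j\ge1$, the successors have coordinates $(y-1,j)$ and $(y+1,j-1)$. Thus
$$
R_x=2h^2\chi^2(a'-\mu a)^2+\mathcal O(h^{5/2}),\qquad Q_x=4\mu h\chi^2a^2+\mathcal O(h^{3/2}),
$$
and (2.5) gives $q_x\le(1+o(1))h/t$ wherever $Q_x\ne0$. For $j=0$ there is only one successor, and
$$
R_x=Q_x=2\mu h\chi^2a(l)^2+\mathcal O(h^{3/2}).
$$
Summing, we find $h\mathcal A(v)\to4\mu\|a\|^2$ and
$$
\begin{aligned}
\limsup_{h\to0}\mathcal M(v)&\le2\int_0^l(a'-\mu a)^2\,dt+2\mu a(l)^2+4\mu\int_0^l\frac{a^2}t\,dt\\
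&=2\int_0^l\Big(a'^2+\mu^2a^2+\frac{2\mu a^2}t\Big)dt .
\end{aligned}
$$
The contribution of the axis has cancelled the boundary term. Minimizing over $\mu$ and $a$ gives $\liminf h\kappa_{\rm sec}\ge l/\Lambda_N$. Now let $\delta\to0$.

*Upper bound.* We may take $v$ real. Each lattice point $x$ off the axes is the outer corner, the one farthest from the origin, of exactly one unit square. Let $v_0$ be the value at that corner, $v_3$ the value at the inner corner, and $v_1,v_2$ the other two values. Put
$$
\alpha=v_0-v_3,\qquad\gamma=v_1-v_2,\qquad\eta=v_0+v_3-v_1-v_2 .
$$
Then $R_x=\frac12(\alpha+\eta)^2$, $Q_x-R_x=\frac12\gamma^2$, and
$$
2\alpha\eta=(v_0-v_1)^2+(v_0-v_2)^2-(v_1-v_3)^2-(v_2-v_3)^2 .
$$
When the last identity is summed over all squares, edges not on an axis cancel. Each edge on an axis appears twice with a minus sign. Since $R_x=Q_x$ on the axes, we obtain
$$
\mathcal M(v)=\frac12\sum_{\rm squares}(\alpha^2+\eta^2+q\gamma^2),\qquad
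\mathcal A(v)=\frac12\sum_{\rm squares}(\alpha^2+\eta^2+\gamma^2), \tag{4.4}
$$
where $q$ is evaluated at the outer corner.

We estimate the first quadrant; the others are treated identically. Let $\mathcal E$ be the sum of $\alpha^2+\eta^2+q\gamma^2$ over its squares. Write $v(x)=u(j,y)$ with $j=\min(x_1,x_2)\ge0$ and $y=x_1-x_2\in\mathbb Z$, and index each square by its inner corner. Then $u(j,\cdot)=0$ for $j\ge\rho/h$, and
$$
\alpha(j,y)=u(j+1,y)-u(j,y).
$$
Suppress $j$, and put $\alpha_\pm=\alpha\mathbf 1_{\{\pm y\ge0\}}$. The two middle values are
$$
v_1=u(y+1)+\alpha_-(y+1),\qquad v_2=u(y-1)+\alpha_+(y-1).
$$
With $\partial u=u(y+1)-u(y-1)$ and $\Delta u=2u(y)-u(y+1)-u(y-1)$, this gives
$$
\gamma=\partial u+\alpha_-(y+1)-\alpha_+(y-1), \tag{4.5}
$$
$$
\eta=\Delta u+[\alpha_+(y)-\alpha_+(y-1)]+[\alpha_-(y)-\alpha_-(y+1)]-\alpha(0)\mathbf 1_{\{y=0\}}. \tag{4.6}
$$

Fix $0<\delta<1$, and let $\Pi$ be the Fourier projection in $y$ onto frequencies $|\xi|\le\delta$. Norms below are taken over $(j,y)$. Under $\Pi$, a first difference gains a factor $\delta$, and a unit point mass has norm $\sqrt{\delta/\pi}$. Hence (4.6) yields
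$$
\|\Delta\Pi u\|\le\|\eta\|+3\sqrt\delta\,\|\alpha\|,\qquad
\|\partial(I-\Pi)u\|\le\frac2\delta\|\Delta u\|\le\frac C\delta\sqrt{\mathcal E}. \tag{4.7}
$$

Put $m=\lceil\rho/h+1+1/\delta\rceil$ and $w_j=1/(2(m-j))$ for $0\le j<m$. For $j<\rho/h$ we have $w_j\le\delta$, and $w_j\le q$ by (2.4). Thus (4.5) gives
$$
\|\sqrt w\,\partial\Pi u\|\le\|\sqrt q\,\gamma\|+2\sqrt\delta\,\|\alpha\|.
$$
Together with (4.7), this shows that, for an absolute constant $C$,
$$
(1+C\sqrt\delta)\,\mathcal E\ge\|\Pi\alpha\|^2+\|\Delta\Pi u\|^2+\|\sqrt w\,\partial\Pi u\|^2 . \tag{4.8}
$$

Consider one frequency $\xi$. Put $a_j=|\hat u(j,\xi)|$ and $B^2=\sum_{j\ge0}(a_{j+1}-a_j)^2$, and normalize $\sum a_j^2=1$. Since $2-2\cos\xi\ge\sin^2\xi$, its contribution to the right side of (4.8) is at least
$$
B^2+\sin^4\xi+4\sin^2\xi\sum_{j<m}w_ja_j^2\ \ge\ 2\sin^2\xi\Big(B+\sum_{j<m}\frac{a_j^2}{m-j}\Big).
$$
The last bracket is at least $(1-\mathcal O(1/m))\Lambda_N/m$. This is clear if $B\ge\Lambda_N/m$. Otherwise $a_0^2\le mB^2=\mathcal O(1/m)$, because $a_m=0$. By (2.8), the interpolant with $\tilde a(m-j)=a_j$ then has $\|\tilde a\|^2=1-\mathcal O(1/m)$, and the claim follows from $\mathcal J(\tilde a)\ge\Lambda_N/m$.

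The symbol of $\partial$ has squared modulus $4\sin^2\xi$. Integrating over $|\xi|\le\delta$ therefore gives
$$
\|\partial\Pi u\|^2\le\big(1+C\sqrt\delta+o(1)\big)\frac{2m}{\Lambda_N}\,\mathcal E .
$$
By (4.5) and (4.7), $\|\gamma\|\le\|\partial\Pi u\|+C\delta^{-1}\sqrt{\mathcal E}$. Since $\delta$ is fixed and $m\to\infty$, the same bound holds for $\|\gamma\|^2$, uniformly in $v$.

Summing over the quadrants and using (4.4) and Lemma 2.2, we obtain
$$
\limsup_{h\to0} h\kappa_{\rm sec}\le(1+C\sqrt\delta)\frac{2\rho}{\Lambda_N}.
$$
Letting $\delta\to0$ completes the proof. ∎

## 5. Conclusion

In the cases studied here, the LECN gives the correct growth rate, but its loss depends on the order. The asymptotic loss is $\Lambda_D$ for lexicographic MILU on convex domains. For SMILU on symmetric convex domains it is $\Lambda_N$ in two dimensions and $1$ in higher dimensions. An order that halves the LECN can therefore more than double the condition number, even for the Poisson equation on a cube. A criterion for choosing among orders has to account for the terms $R_x$ as well.

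We have not treated variable coefficients or the adaptive grids of [9]. Our results also concern eigenvalues rather than iteration counts. Theorem 4.1 rules out a bounded number of outliers as the cause of the reversal, but the asymptotic iteration counts and the grid size at which the reversal begins remain open.

## Appendix A. Technical Proofs

### A.1. Proof of Lemma 2.3

*Upper bounds.* In the lexicographic order, (2.1) and the inequality between harmonic and arithmetic means give
$$
\tau_x\le1+\sum_k\bar c_k\tau_{x-k},\qquad x\in\mathcal V.
$$
The right side of (2.2) satisfies this recursion with equality. With $C=1+\max_k|\nu(k)|$, it is at least one on $\mathcal V$ and its neighbors. Induction along the order proves (2.2).

In the sectored order, choose signs $\epsilon_i\in\{\pm1\}$ with $\epsilon_ix_i\ge0$. The points $x+\epsilon_i\mathbf e_i$ are precursors, and $\sigma'_x\le d$. Hence
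$$
\tau_x\le1+\frac1d\sum_i\tau_{x+\epsilon_i\mathbf e_i}.
$$
A supporting hyperplane at $(\rho,\dots,\rho)$ gives numbers $\nu_i$ with $\sum\nu_i=1$ and $\sum\nu_iz_i<\rho$ on $\Omega$. By symmetry, $\sum|\nu_i||z_i|<\rho$ on $\Omega$. Letting $z\to(\rho,\dots,\rho)$ shows that all $\nu_i\ge0$.

The function $d(\rho/h-\sum\nu_i|x_i|)+d+1$ satisfies the last recursion with equality and is at least one on $\mathcal V$ and its neighbors. It therefore bounds $\tau_x$, which proves (2.4).

*Lower bounds.* Let $f(t)=t/(1+t)$. At an interior vertex with $\sigma_x>0$, (2.1) reads
$$
q_x=f\Big(\sigma_x^{-1}\sum_{y\in p(x)}c_{xy}q_y\Big).
$$
Let $X_0=x,X_1,\dots$ be a random walk with independent, identically distributed steps. Suppose that $q_x\le f(\mathbb E_xq_{X_1})+\delta$ for all $x$ in a set $\mathcal U$. Then, for every $x$ and $j\ge0$,
$$
q_x\le\frac1{1+j}+j\delta+\mathbb P_x(X_i\notin\mathcal U\text{ for some }i<j). \tag{A.1}
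$$
This is immediate if $j=0$ or $x\notin\mathcal U$. The induction step uses the monotonicity of $f$, the inequality $f(t+t')\le f(t)+t'$ for $t,t'\ge0$, and $f(1/(1+j))=1/(2+j)$.

For (2.3), use steps $-k$ with probabilities $\bar c_k$. Let $\mathcal U$ be the set of interior vertices, and take $\delta=0$. For $z=hx$ in a compact subset of $\Omega$, convexity gives
$$
\operatorname{dist}(z-t\beta,\partial\Omega)\ge c(\ell(z)-t),\qquad0\le t\le\ell(z).
$$
Choose $j=\lfloor\ell(z)/h-Ch^{-2/3}\rfloor$ with $C$ large. For $i<j$, every lattice point within distance $h^{-2/3}$ of $x-i\beta$ is then interior.

Hoeffding's inequality [8] states that a sum of $i$ independent centered variables bounded by $B$ exceeds $s$ in modulus with probability at most $2e^{-s^2/(2iB^2)}$. Applied to each coordinate and each $i<j$, it bounds the probability in (A.1) by $Ch^{-1}e^{-ch^{-1/3}}\le h^3$. Thus $\tau_x\ge j$ for small $h$, which is (2.3).

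For (2.5), use steps $\operatorname{sgn}(x_i)\mathbf e_i$ with probabilities $1/d$. This walk never meets a coordinate plane. The same argument, applied inside the cube $(-\rho,\rho)^d\subset\Omega$, gives the bound with $d(\rho-|z|_\infty)$ in place of $\ell(z)$.

For (2.6), suppose $x_d=0$. Use steps $\operatorname{sgn}(x_i)\mathbf e_i$, $i<d$, with probabilities $1/(d-1)$. Put $j=\lfloor h^{-1/2}\rfloor$, and let $\mathcal U$ consist of the points reachable in at most $j$ steps. Each has two further precursors off the plane, at which $q\le Ch$ by (2.5). Hence (A.1) applies with $\delta=Ch$ and zero exit probability, giving $q_x\le Ch^{1/2}$. ∎

### A.2. Proof of Lemma 2.5

Let $\lambda_D(\mu)$ and $\lambda_N(\mu)$ be the lowest eigenvalues of
$$
-a''+\frac{2\mu}ta=\lambda a,\qquad a(0)=0,
$$
with $a(1)=0$ and $a'(1)=0$, respectively. By (2.7), for $*\in\{D,N\}$,
$$
\Lambda_*=\inf_{\mu>0}\frac{\lambda_*(\mu)+\mu^2}{2\mu}. \tag{A.2}
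$$
The variational principle shows that $\lambda_*$ is concave and that $\lambda_*(\mu)-2\mu$ is nondecreasing. Also $\lambda_D(0)=\pi^2$ and $\lambda_N(0)=\pi^2/4$.

The regular solution is $a=\sum a_jt^j$, where
$$
a_0=0,\qquad a_1=1,\qquad j(j+1)a_{j+1}=2\mu a_j-\lambda a_{j-1}.
$$
The second eigenvalues are at least $4\pi^2$ and $9\pi^2/4$. Below these values, Sturm's oscillation theorem shows that $a(1)$ has the sign of $\lambda_D(\mu)-\lambda$, and $a'(1)$ has the sign of $\lambda_N(\mu)-\lambda$. Summing through $j=20$ gives the following values to three decimals.

| $(\mu,\lambda)$ | $a(1)$ | $(\mu,\lambda)$ | $a'(1)$ |
|---|---|---|---|
| $(3,\,23)$ | $0.003$ | $(1.5,\,7.1)$ | $0.034$ |
| $(4,\,26.8)$ | $0.022$ | $(2,\,8.6)$ | $0.029$ |
| $(3.5,\,25.1)$ | $-0.008$ | $(1.5,\,7.2)$ | $-0.021$ |

In all six cases, $|a_{19}|,|a_{20}|<10^{-4}$, and $|a_{j+1}|\le\frac1{12}\max(|a_j|,|a_{j-1}|)$ for $j\ge20$. The omitted tails are thus below $10^{-3}$ and do not change the signs.

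The last row and (A.2) give $\Lambda_D<37.35/7<5.34$ and $\Lambda_N<9.45/3=3.15$.

For the lower bounds, note that $\lambda_*(\mu)\ge u+2u'\mu$ with $u>0$ makes the quotient in (A.2) at least $\sqrt u+u'$. Use concavity on $[0,3]$ and $[3,4]$, and the monotonicity of $\lambda_D(\mu)-2\mu$ on $[4,\infty)$. This gives
$$
\Lambda_D\ge\min\Big\{\pi+\frac{23-\pi^2}6,\ \sqrt{11.6}+1.9,\ \sqrt{18.8}+1\Big\}>5.30 .
$$
The intervals $[0,1.5]$, $[1.5,2]$, and $[2,\infty)$ similarly give
$$
\Lambda_N\ge\min\Big\{\frac\pi2+\frac{7.1-\pi^2/4}3,\ \sqrt{2.6}+1.5,\ \sqrt{4.6}+1\Big\}>3.11 .
$$
∎

### A.3. Proof of Lemma 3.3

Take the Fourier transform in $x_2,\dots,x_d$. It suffices to consider a sequence $m\to\infty$, frequencies $\theta'_m\in[-\pi,\pi]^{d-1}$, and unit vectors $a_m\in\mathbb C^m$ for which
$$
J_m=\frac mb\Big[\frac1{2\pi}\int_{-\pi}^\pi F(\omega,\theta'_m)|\hat a_m(\omega)|^2d\omega+\sum_{j=1}^m\min\Big(m^{-1/2},\frac bj\Big)|a_m(j)|^2\Big]
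$$
has a finite limit $J$, and to prove $J\ge\Lambda_D$. We pass to subsequences freely.

Since $\mathcal K$ contains a lattice basis, $\operatorname{Re}\psi\ge c|\theta|^2$. Together with $|\psi|\le2F$ and (3.1), this gives
$$
|\theta|^2+|\beta\cdot\theta|\le CF(\theta). \tag{A.3}
$$
Hence $|\theta'_m|=\mathcal O(m^{-1/2})$. Choose $\theta_m=(\omega_m,\theta'_m)$ with $\beta\cdot\theta_m=0$. Then $|\theta_m|=\mathcal O(m^{-1/2})$, and we may assume $mH(\theta_m)/b\to\mu\ge0$.

Substitute $\omega=\omega_m+\zeta/m$. The range $I_m$ of $\zeta$ eventually contains every bounded interval. By (3.1), $m\psi/b\to\mu-i\zeta$. Consequently,
$$
\frac mbF\to\frac{\mu^2+\zeta^2}{2\mu}\quad(\zeta\ne0),\qquad\qquad\frac mbF\ge c|\zeta|\quad(\zeta\in I_m), \tag{A.4}
$$
where the limit is $+\infty$ if $\mu=0$, and the inequality comes from (A.3).

Define a step function by $\varphi_m(t)=\sqrt m\,e^{-ij\omega_m}a_m(j)$ for $|t-j/m|<1/(2m)$, $1\le j\le m$, and by zero elsewhere. It has unit norm in $L^2(\mathbb R)$, and
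$$
\hat\varphi_m(\zeta)=m^{-1/2}\,\hat a_m(\omega_m+\zeta/m)\,\frac{\sin(\zeta/2m)}{\zeta/2m}.
$$
The inequality in (A.4) and the boundedness of $J_m$ imply, for every $Z>0$,
$$
\liminf_{m\to\infty}\frac1{2\pi}\int_{-Z}^Z|\hat\varphi_m|^2\,d\zeta\ge1-\frac CZ .
$$

Let $\varphi$ be a weak limit of $\varphi_m$. It is supported in $[0,1]$. The supports of the $\varphi_m$ are uniformly bounded, so $\hat\varphi_m\to\hat\varphi$ pointwise and boundedly. The last estimate then gives $\|\varphi\|=1$. Thus the convergence is strong in $L^2$, and it holds almost everywhere along a subsequence. Fatou's lemma yields
$$
J\ge\frac1{2\pi}\int_{\mathbb R}\frac{\mu^2+\zeta^2}{2\mu}|\hat\varphi|^2\,d\zeta+\int_0^1\frac{|\varphi|^2}t\,dt .
$$
Since $J$ is finite, $\mu>0$ and $\varphi\in H^1(\mathbb R)$. In particular, $\varphi(0)=\varphi(1)=0$. By (2.7), $J\ge\mathcal J(\varphi)\ge\Lambda_D$. ∎

## References

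[1] R. Beauwens, *Approximate factorizations with S/P consistently ordered M-factors*, BIT, 29 (1989), pp. 658–681.

[2] M. Bern, J. R. Gilbert, B. Hendrickson, N. Nguyen, and S. Toledo, *Support-graph preconditioners*, SIAM J. Matrix Anal. Appl., 27 (2006), pp. 930–951.

[3] T. F. Chan and H. C. Elman, *Fourier analysis of iterative methods for elliptic problems*, SIAM Rev., 31 (1989), pp. 20–49.

[4] I. S. Duff and G. A. Meurant, *The effect of ordering on preconditioned conjugate gradients*, BIT, 29 (1989), pp. 635–657.

[5] T. Dupont, R. P. Kendall, and H. H. Rachford, Jr., *An approximate factorization procedure for solving self-adjoint elliptic difference equations*, SIAM J. Numer. Anal., 5 (1968), pp. 559–573.

[6] F. Gibou, R. P. Fedkiw, L.-T. Cheng, and M. Kang, *A second-order-accurate symmetric discretization of the Poisson equation on irregular domains*, J. Comput. Phys., 176 (2002), pp. 205–227.

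[7] I. Gustafsson, *A class of first order factorization methods*, BIT, 18 (1978), pp. 142–156.

[8] W. Hoeffding, *Probability inequalities for sums of bounded random variables*, J. Amer. Statist. Assoc., 58 (1963), pp. 13–30.

[9] G. Hwang, Y. Park, Y. Lee, J. Hahn, and M. Kang, *Localized estimation of condition numbers for MILU preconditioners on a graph*, arXiv:2501.00245.

[10] G. Hwang, Y. Park, Y. Lee, and M. Kang, *Analysis of efficient preconditioner for solving Poisson equation with Dirichlet boundary condition in irregular three-dimensional domains*, J. Comput. Phys. (2024).

[11] G. Yoon and C. Min, *Analyses on the finite difference method by Gibou et al. for Poisson equation*, J. Comput. Phys., 280 (2015), pp. 184–194.
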